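# The Optimal Spatial Coupling Threshold of Monotone Density Evolution, with Application to Error-and-Erasure Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract**—Product-like codes with ternary messages follow a two-dimensional density evolution (DE) recursion that need not have a potential function. The Maxwell construction then does not tell us what spatial coupling can achieve. We determine the best threshold over all coupling graphs with vanishing rate loss, for every monotone DE recursion of such codes that converges superlinearly near zero and satisfies a mild continuity condition. This threshold is the limit of explicit finite linear programs, and one sequence of couplings attains it for all these recursions. We construct a two-dimensional recursion whose optimal threshold exceeds that of every coupled chain by a factor of at least 10/9. We also construct recursions for which any coupling within $\varepsilon$ of the optimum needs a number of positions that is an arbitrarily high tower of exponentials in $1/\varepsilon$. The characterization covers high-rate error-and-erasure decoding of BCH component codes without miscorrections. It also covers bounded-distance decoding of even-weight subcodes with miscorrections at small erasure rates. In the latter case, for sufficiently few erasures, wide chains with any fixed compactly supported window of bounded variation are strictly suboptimal.

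## I. Introduction

Optical links at very high data rates leave little power for forward error correction. Staircase codes [1] meet this constraint by combining algebraic component decoders with spatial coupling. Jian, Pfister and Narayanan [2] showed that related ensembles approach the capacity of the binary symmetric channel at high rates. Their proof has two parts: a scalar density evolution (DE) recursion, and a potential function that gives the threshold of the coupled system.

Rapp and Schmalen [3] carried the first part over to a three-level quantizer and ternary messages. Their recursion tracks errors and erasures, and they evaluated it numerically on one coupled chain. This leaves the second part open. How much noise can a given error-and-erasure decoder tolerate if the coupling may be chosen freely?

The theory of threshold saturation [4] treats scalar recursions [5], [6] and vector recursions that have a potential [7]. For higher-dimensional systems, [5] also proposes a non-rigorous scalar approximation. Couplings other than chains have been studied on the erasure channel, including general symmetric coupling matrices [8] and multidimensional lattices [9], [10]. To the best of our knowledge, the best coupled threshold has not been characterized in the absence of a potential.

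In this paper, we give such a characterization for monotone recursions under a regularity condition (Theorem 1). Only the relative order in which two neighboring component codes make progress matters, and every symmetric distribution of such orders can be realized with vanishing rate loss. The realization uses random sequences with almost indistinguishable subsequences, which come from game theory [11]–[13]. With specially constructed recursions, we show that these couplings can beat every chain (Theorem 2) and that a tower-type size can be unavoidable (Theorem 3). Finally, we show that the usual wide-chain limit is not optimal for the high-rate limit of a recursion from [3], with miscorrections, when erasures are sufficiently rare (Theorem 4).

All results concern DE for ensembles under extrinsic message passing. Intrinsic message passing and non-monotone recursions are not covered.

## II. Background

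Vector inequalities hold coordinatewise, $\mathbf 1$ is the all-one vector, and $\mathbb I\{\cdot\}$ is an indicator. We set $\operatorname{tow}_0(z)=z$ and $\operatorname{tow}_{r+1}(z)=2^{\operatorname{tow}_r(z)}$.

### A. Coupled Product-Like Codes

Every bit is protected by two component codes, called constraint nodes (CNs). A *coupling* consists of a finite set of positions, weights $\omega_v>0$ with sum one, and a nonnegative matrix $K$ with
$$\sum_uK_{vu}\le1,\qquad \omega_vK_{vu}=\omega_uK_{uv}.$$
Position $v$ holds a fraction $\omega_v$ of the CNs. A fraction $K_{vu}$ of their bits is shared with CNs at position $u$, and the remaining bits are shortened. The *loss* is
$$\Delta=1-\sum_{v,u}\omega_vK_{vu}.$$
For component codes of rate $R_{\mathcal C}$, the design rate is $1-2(1-R_{\mathcal C})/(1-\Delta)$.

A *chain* has positions $1,\dots,L$, equal weights, and $K_{vu}=\kappa(v-u)$. Here $\kappa$ is any symmetric, finitely supported probability distribution on $\mathbb Z$. Apart from its two ends, the ensemble of [3] is the chain with $\kappa=(\frac14,\frac12,\frac14)$.

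### B. Monotone Recursions

Let $X=\prod_{i=1}^d[0,X_i]$, and fix $\bar y\in X$ with $\bar y_i<X_i$. A *monotone recursion* is a family of maps $\Phi_c:X\to[0,\bar y]$ with $\Phi_c(0)=0$. It is nondecreasing in $x$ and in the noise level $c$, which ranges over a compact interval. The DE of a coupling is
$$y_v^{(0)}=\bar y,\qquad x_v^{(\ell)}=\sum_uK_{vu}y_u^{(\ell-1)},\qquad y_v^{(\ell)}=\Phi_c\big(x_v^{(\ell)}\big).\tag{1}$$
These vectors are nonincreasing in $\ell$. They dominate DE from any smaller start, such as the channel values. The coupling *decodes* if $x_v^{(\ell)}\to0$ for all $v$. Our object is
$$c_{\rm opt}=\sup\{c:\text{ couplings of arbitrarily small loss decode at }c\}.$$

We call the recursion *regular* if $\Phi_c(x)=o(|x|)$ as $x\to0$ and if, for all $c'<c$ and all sufficiently small $h>0$,
$$\Phi_{c'}(x+3h\mathbf 1)\le\Phi_c(x)+h\mathbf 1\qquad\text{for all }x\in[0,\bar y].\tag{2}$$
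The following condition is sufficient: $\Phi_c$ is $C^1$, its Jacobian vanishes at $0$, and each coordinate either increases strictly with $c$ at every $x\ne0$ or has a gradient of $\ell_1$-norm at most $1/3$ everywhere. Indeed, (2) holds wherever the gradient is this small, which includes a neighborhood of $0$. For a strictly increasing coordinate, it holds elsewhere by compactness.

### C. Error-and-Erasure Decoding

The components are $t$-error-correcting BCH codes, $t\ge2$, or their even-weight subcodes. We use the high-rate limit of [2]: the length $n$ tends to infinity, and the channel has error probability $a/n$ and erasure probability $b/n$. The state is $x=(\lambda,\mu)$. A CN sees independent Poisson numbers $D$ of errors and $E$ of erasures, with means $\lambda$ and $\mu$. Put $W=2D+E$.

*1) Without Miscorrections:* Let $f(D,E)$ be the probability that the component decoder fails to find the transmitted word. Then
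$$\Phi(\lambda,\mu)=\big(a\,\mathbb Ef(D+1,E),\ b\,\mathbb Ef(D,E+1)\big).\tag{3}$$
For both decoders of [3], the two-trial EaED and the bounded-distance EaED+, $f$ is nondecreasing. It vanishes for $D+E\le t$ and equals one for large $D+E$. Hence (3) is monotone and regular along every ray $(a,b)=(c,\rho c)$ with $\rho>0$.

*2) With Miscorrections:* For the even-weight subcode, the EaED+ returns a codeword if twice its distance on the unerased positions, plus the number of erasures, is at most $2t+1$. Define
$$g_1(\lambda)=\mathbb P(D\in\{t+1,t+3,\dots\}),\qquad g_2(\lambda)=\mathbb P(D\in\{t+2,t+4,\dots\}).$$
A fraction $(1+o(1))n^{-t}$ of the words of any fixed even weight at least $2t+2$ are codewords [2]. Thus, the only miscorrections that matter in the limit add $t$ new errors, which requires at most one erasure. For each filling that gives an admissible weight, their probability tends to $1/t!$. The recursion of [3] becomes $\Phi=(\Phi^{\rm e},\Phi^{?})$, where
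$$\begin{aligned}
\Phi^{\rm e}&=a\,\mathbb P(W\ge2t)+\frac{e^{-\mu}}{(t-1)!}\Big(g_2+\mu(g_1+g_2)+\frac bt\,g_1\Big),\\
\Phi^{?}&=b\,\mathbb P(W\ge2t+1)-\frac{b\,e^{-\mu}}{t!}(g_1+g_2).
\end{aligned}\tag{4}$$

Fix $0<b\le1/6$ and let $0\le\mu\le1/4$. The signs of the Taylor remainders of $e^{-\lambda}$ give $g_2'=g_1-g_2\ge0$ and $g_1'=\mathbb P(D=t)-g_2'\ge0$. Hence $\partial_\lambda\Phi^{\rm e}\ge0$. The other derivatives are also nonnegative:
$$\begin{aligned}
\partial_\mu\Phi^{\rm e}&=a\,\mathbb P(W=2t-1)+\frac{e^{-\mu}}{(t-1)!}\big((1-b/t)g_1-\mu(g_1+g_2)\big),\\
\partial_\lambda\Phi^{?}&=b\big(\mathbb P(W\in\{2t-1,2t\})-e^{-\mu}\,\mathbb P(D=t)/t!\big),\\
\partial_\mu\Phi^{?}&=b\big(\mathbb P(W=2t)+e^{-\mu}(g_1+g_2)/t!\big).
\end{aligned}\tag{5}$$
The last two are at most $b$ each. Therefore, (4) is monotone and regular with $c=a\in[0,a_{\max}]$ and $\bar y=(a_{\max}+1,b)$.

## III. Density Evolution over All Couplings

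### A. Decoding Plans

Suppose that each CN improves in $m$ steps. A *shuffle* is a set $S=\{s_1<\dots<s_m\}\subset\{1,\dots,2m\}$. It gives the ranks of the steps of a CN among its own steps and those of one neighbor. At step $j$ of the CN, the neighbor has completed $s_j-j$ steps. The neighbor sees the complementary shuffle $S^{\mathsf c}$.

A *plan* at noise level $c$ consists of a finite set $\Gamma$ of types, vectors $x_\gamma^j\in X$ and $y_\gamma^j\ge\Phi_c(x_\gamma^j)$ for $1\le j\le m$, and a probability distribution $q(\gamma,\gamma',S)$. We require
$$\begin{gathered}
q(\gamma,\gamma',S)=q(\gamma',\gamma,S^{\mathsf c}),\\
\sum_{\gamma',S}q(\gamma,\gamma',S)\big(x_\gamma^j-y_{\gamma'}^{\,s_j-j}\big)\ge0\qquad\text{for all }\gamma,j.
\end{gathered}\tag{6}$$
Here $y_\gamma^0=y^0$ is a common vector that dominates some uncoupled iterate $\Phi_c^{\ell_0}(\bar y)$ with $\ell_0\ge0$. We also require a common vector $z\in X$ with $x_\gamma^m\le z$ for all $\gamma$ and $\Phi_c^\ell(z)\to0$.

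It suffices to search on a grid. Let $\Gamma_h$ be the set of all paths $x^1,\dots,x^m$ from $h\lfloor\bar y/h\rfloor+3h\mathbf 1$ to $3h\mathbf 1$ in which each step lowers one coordinate by $h$. Put $y^0=\bar y$ and $y_\gamma^j=\Phi_c(x_\gamma^j)$. Then (6) is a finite linear feasibility problem in $q$, which we denote by $\mathrm{LP}(c,h)$.

### B. Noise Threshold

**Theorem 1.** *Let $\Phi$ be a monotone recursion.*

*(a) If a plan with $m$ steps exists at $c$, then for every $0<\varepsilon<1$ a coupling of loss at most $\varepsilon$ decodes at $c$. It has at most $\operatorname{tow}_{2m}(C/\varepsilon)$ positions, where $C$ depends only on the plan.*

*(b) Let $\Phi$ be regular and $c'<c$. Take $h$ so small that (2) holds and $\Phi_{c'}^\ell(3h\mathbf 1)\to0$. If $\mathrm{LP}(c',h)$ is feasible, then $c_{\rm opt}\ge c'$. Otherwise, $c_{\rm opt}\le c$. In particular,*
$$c_{\rm opt}=\sup\{c:\text{ a plan exists at }c\}.$$

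*(c) There is one sequence of couplings with vanishing loss such that, for every regular monotone recursion and every $c<c_{\rm opt}$, all but finitely many of its members decode.*

*Proof:* See Appendix A.

Thus, finitely many linear programs locate $c_{\rm opt}$ to any prescribed accuracy. Infeasibility of one of them bounds the threshold of all couplings with vanishing loss, regardless of their size or geometry.

### C. Plans with One Type

An *order matrix* is a matrix $(p_{ji})\in[0,1]^{m\times m}$ with nondecreasing rows and $p_{ji}+p_{ij}=1$. Its columns are then nonincreasing.

Draw $U$ uniformly from $[0,1]$, and let step $j$ of a CN precede step $i$ of its neighbor if $U<p_{ji}$. By monotonicity, this defines a shuffle. Replacing $U$ by $1-U$ almost surely gives the complementary shuffle. With this distribution and a single type, (6) becomes
$$y^m+\sum_{i=1}^mp_{ji}\,(y^{i-1}-y^i)\le x^j,\qquad 1\le j\le m.\tag{7}$$

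*Remark:* Let $d=1$ and let $y^j$ be nonincreasing. Multiplying (7) by $y^{j-1}-y^j$ and summing gives
$$\tfrac12\big((y^0)^2-(y^m)^2\big)\le\sum_jx^j(y^{j-1}-y^j).$$
The matrix has dropped out, leaving a discrete form of the area condition of [5], [6].

*Remark:* Order matrices are the strongly stochastically transitive matrices of ranking theory. A decoding wave on a wide chain gives the special form $p_{ji}=\Omega(z_j-z_i)$, where $\Omega$ is the distribution function of the window. This parametric class is known to be smaller [14], which motivates the next example.

## IV. Results

### A. Gain over Every Chain

**Theorem 2.** *Consider the two-dimensional monotone recursion*
$$\Phi_c(x_1,x_2)=c\,\Big(\mathbb I\{x_2>\tfrac32\}+\mathbb I\{x_1>\tfrac12\},\ \ \mathbb I\{x_2>\tfrac54\}+\mathbb I\{x_1>\tfrac14\}\Big),$$
*with $0\le c\le2$ and $\bar y=(4,4)$. Then $c_{\rm opt}\ge1$. For every $c>9/10$, however, there is $\Delta_0>0$ such that no chain of loss below $\Delta_0$ decodes.*

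*Proof:* See Appendix B.

*Remark:* The jumps are inessential. Averaging $\Phi_c(sx)$ over a smooth density for $s\in[1-\eta,1]$ gives a smooth recursion between $\Phi_c((1-\eta)x)$ and $\Phi_c(x)$. It satisfies the theorem with $0.9/(1-\eta)$ in place of $9/10$.

### B. Size of Near-Optimal Couplings

The couplings of Theorem 1 are very large. In general, no tower of fixed height suffices.

**Theorem 3.** *For every $r\ge0$, there are a monotone recursion with $c_{\rm opt}=1$, of dimension depending on $r$, and a constant $C$ with the following property. If $0<\varepsilon<1/C$, every coupling of loss at most $\varepsilon$ that decodes at $1-\varepsilon$ has at least $\operatorname{tow}_r(1/(C\varepsilon))$ positions. It also needs at least that many iterations.*

*Proof:* See Appendix C.

### C. Even-Weight BCH Subcodes with Miscorrections

A *window* is an even probability density $k$ with compact support and bounded variation. Chain distributions $\kappa_w$ have window $k$ if, after scaling by $1/w$, they converge weakly to $k$ as $w\to\infty$. The coupling in [2] has a triangular window.

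**Theorem 4.** *Let $t\ge2$, and let $a_{\max}$ be sufficiently large. There is $b_0>0$ such that, for every $0<b<b_0$ and every window $k$, there are $a_k<a_k'$ with the following properties for the recursion (4).*

*(a) If $a>a_k$, chains with window $k$ fail for all large $w$ and all $L\ge L_0(w)$. This holds even if DE starts from the channel values $(a,b)$.*

*(b) If $a<a_k'$, couplings of arbitrarily small loss decode.*

*Proof:* See Appendix D.

*Remark:* Unlike in Theorem 2, this gain is not quantified, and we do not prove that it is uniform over all windows.

## V. Conclusions & Outlook

We characterized the optimal coupled threshold of product-like ensembles for all regular monotone DE recursions. No potential function is needed, and the same couplings are optimal for all such decoders and channels. In general, chains miss the optimum, and approaching it can require a tower-type number of positions.

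The recursions in Theorems 2 and 3 were built for these purposes and do not come from BCH decoders. For the decoders of [3], it remains open how large the gain is and whether small couplings capture most of it.

## Appendix A: Proof of Theorem 1

We use the following result, stated in [13, Thm. 10]; see also [11], [12].

*For fixed $m$ and every $0<\varepsilon\le1$, there are random integers $1\le T_1<\dots<T_{2m}\le N$, with $N=\operatorname{tow}_{2m-2}(O(1/\varepsilon))$, such that any two subsequences of length $m$ have laws within total variation distance $\varepsilon/2$.*

### A. Construction

Let $Q_S$ be the law of $T_S=(T_s)_{s\in S}$, and put $Q=Q_{\{1,\dots,m\}}$. Define $\alpha_S=\min(1,Q/Q_S)$ on the support of $Q_S$, and
$$\nu_S(\tau,\tau')=\mathbb P(T_S=\tau,\,T_{S^{\mathsf c}}=\tau')\,\alpha_S(\tau)\,\alpha_{S^{\mathsf c}}(\tau').$$
Both marginals of $\nu_S$ are at most $Q$. Its mass is at least $1-\varepsilon$, because $\mathbb E[1-\alpha_S(T_S)]\le\varepsilon/2$. Also, $\nu_S(\tau,\tau')=\nu_{S^{\mathsf c}}(\tau',\tau)$.

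Let $q(\gamma)$ be the marginal of the first type. The positions are the pairs $v=(\gamma,\tau)$ with $\omega_v:=q(\gamma)Q(\tau)>0$. For $u=(\gamma',\tau')$, set
$$\omega_vK_{vu}=\sum_Sq(\gamma,\gamma',S)\,\nu_S(\tau,\tau').$$
This is a coupling with loss at most $\varepsilon$ and at most $|\Gamma|N^m$ positions.

We claim that
$$x_{(\gamma,\tau)}^{(\ell_0+\tau_j)}\le x_\gamma^j,$$
and use induction on the value of $\tau_j$. Consider a neighbor $u=(\gamma',\tau')$ joined through the shuffle $S$, and put $i=s_j-j$. If $i=0$, then $y_u^{(\ell_0+\tau_j-1)}\le y^0$. Otherwise $\tau_i'\le\tau_j-1$, and the induction hypothesis gives $y_u^{(\ell_0+\tau_j-1)}\le y_{\gamma'}^i$. The neighbors with given $(\gamma',S)$ have total weight at most $q(\gamma,\gamma',S)/q(\gamma)$ in this row of $K$. The claim follows from (6).

After $\ell_0+N$ iterations, all inputs are at most $z$. After $\ell$ more, they are at most $\Phi_c^\ell(z)$. This proves (a).

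### B. Converse

A solution of $\mathrm{LP}(c',h)$ is a plan, which gives the first assertion of (b). For the second, suppose that a coupling of loss $\Delta$ decodes at $c$. Round its inputs to
$$\hat x_v^{(\ell)}=h\lfloor x_v^{(\ell)}/h\rfloor+3h\mathbf 1\ \in\ \big[x_v^{(\ell)}+2h\mathbf 1,\ x_v^{(\ell)}+3h\mathbf 1\big].$$
This sequence is nonincreasing and eventually equals $3h\mathbf 1$. Choose a path $\gamma_v\in\Gamma_h$ that contains all its values. Let $\ell_v(j)$ be the first $\ell\ge1$ with $\hat x_v^{(\ell)}\le x_{\gamma_v}^j$.

Give the pair $(v,u)$ mass $\omega_vK_{vu}$. Sort the steps $(\ell_v(j),j)$ and $(\ell_u(i),i)$ lexicographically, and let one fair coin decide which position wins all ties. This produces a measure $q$ on $(\gamma_v,\gamma_u,S)$ that has mass $1-\Delta$ and the symmetry in (6).

Fix $v$ and $j$, and put $\ell=\ell_v(j)$. If $\ell\ge2$, the step at which $u$ reaches $\hat x_u^{(\ell-1)}$ precedes step $j$ of $v$. By (2),
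$$y_{\gamma_u}^{\,s_j-j}\le\Phi_{c'}\big(\hat x_u^{(\ell-1)}\big)\le y_u^{(\ell-1)}+h\mathbf 1.$$
The outer inequality is trivial for $\ell=1$. Averaging over the coin and summing with the weights $K_{vu}$ gives at most $x_v^{(\ell)}+h\mathbf 1\le x_{\gamma_v}^j-h\mathbf 1$. Consequently,
$$\sum_{\gamma',S}q(\gamma,\gamma',S)\,y_{\gamma'}^{\,s_j-j}\le\big(x_\gamma^j-h\mathbf 1\big)\sum_{v:\gamma_v=\gamma}\omega_v.\tag{8}$$
The last sum differs from $q(\gamma)$ by at most $\Delta$.

If $c<c_{\rm opt}$, we can let $\Delta\to0$. All the measures $q$ live on the same finite set, so a subsequence converges. Its limit solves $\mathrm{LP}(c',h)$, which proves (b).

### C. Universality

By (8), this limit satisfies the inequalities in (6) strictly for every type in its support. A nearby rational symmetric distribution with the same support is therefore also a solution.

The construction in (a) depends only on $\varepsilon$ and $(|\Gamma|,m,q)$. Enumerate all such triples with rational $q$. Build a coupling of loss at most $n^{-2}$ for each of the first $n$ triples, and take their Kronecker product with the product weights. Since $1-\Delta$ is multiplicative, the loss is at most $1/n$. By induction in (1), the DE of the product is dominated by the DE of each factor. Hence the product decodes whenever one factor does. This proves (c). ∎

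## Appendix B: Proof of Theorem 2

Take $c=1$, $y^0=(2,2)$, and the order matrix
$$p=\frac14\begin{pmatrix}2&2&4&4\\2&2&2&3\\0&2&2&3\\0&1&1&2\end{pmatrix}.$$
The inputs $(\frac32,\frac32)$, $(1,\frac54)$, $(\frac12,\frac54)$, $(\frac14,\frac34)$ have the outputs $(1,2)$, $(1,1)$, $(0,1)$, $(0,0)$. They satisfy (7) with equality. Theorem 1(a) gives $c_{\rm opt}\ge1$.

A chain has loss $\Delta=\sum_n\kappa(n)\min(1,|n|/L)$. Deleting the offsets with $|n|>L/10$ removes mass at most $10\Delta$ and can only help decoding. We renormalize $\kappa$ and absorb the factor in $c$. For small $\Delta$, we may therefore assume that $c>9/10$ and that $\kappa$ is supported in $[-R,R]$ for an integer $R\le L/10$.

Let $H(n)=\kappa([n,\infty))$, so that $H(0)\ge\frac12$ and $H(-n)=1-H(n+1)$. Let $u$ and $v$ be the largest integers with $H(u)\ge5/18$ and $H(v)\ge1/18$. Then $0\le u,v\le R$, $H(-u)\ge13/18$ and $H(-v)\ge17/18$.

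Number the positions so that $0$ is in the middle. Let $e_1,\dots,e_4$ be the indicators of the centered intervals with radii
$$R_1=R,\qquad R_2=R+u,\qquad R_3=R+v,\qquad R_4=R+u+v.$$
On the $j$-th interval, $\kappa*e_i\ge H(R_j-R_i)$. For $y=c(e_1+e_3,\ e_2+e_4)$ and $x=\kappa*y$, we obtain on the four intervals, respectively,
$$\begin{aligned}
x_2&\ge c\,(H(-u)+H(-u-v))\ge\tfrac53c>\tfrac32,\\
x_2&\ge c\,(H(0)+H(-v))\ge\tfrac{13}9c>\tfrac54,\\
x_1&\ge c\,(H(v)+H(0))\ge\tfrac59c>\tfrac12,\\
x_1&\ge c\,H(u)\ge\tfrac5{18}c>\tfrac14.
\end{aligned}$$
Thus $\Phi_c(\kappa*y)\ge y$, and DE never falls below $y$. ∎

## Appendix C: Proof of Theorem 3

Implied constants depend only on $r$, and $\varepsilon$ is small.

### A. A Tower Bound for Interleavings

Let $A$ and $B$ be random strictly increasing $m$-tuples, with entries in an interval of $N$ integers. We call them *$\varepsilon$-mixable* if, for every shuffle $S$, they have a joint law under which they interleave strictly as $S$ with probability at least $1-\varepsilon$.

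**Lemma 1.** *For each $r$, there are $m_r$ and $C_r$ such that $\varepsilon$-mixable $m_r$-tuples require $N\ge\operatorname{tow}_r(1/(C_r\varepsilon))$ whenever $\varepsilon<1/C_r$.*

The idea of showing that gaps are monotone and passing to their logarithms comes from [12] and [15]. Here only order relations between the two tuples are available.

*Proof:* For $r=0$, take $m_0=1$. Both $\mathbb E[B-A]$ and $\mathbb E[A-B]$ are at least $1-\varepsilon N$, so $N\ge1/\varepsilon$.

For the induction step, put $M=m_r+1$ and $m=m_{r+1}=4M^2$. Any interleaving of a subsequence of $A$ with a subsequence of $B$ extends to a shuffle. For an index interval $I=[i,i']$ with $i<i'$, write $A(I)=A_{i'}-A_i$. Write $I<J$ if $\max I<\min J$.

Given $I<J$ and $I'<J'$, prescribe that the span of $A$ over $I$ lies inside that of $B$ over $I'$. To the right of these, let the span of $B$ over $J'$ lie inside that of $A$ over $J$. Under this interleaving,
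$$B(I')<B(J')\quad\Longrightarrow\quad A(I)<A(J).\tag{9}$$
We can also exchange $A$ and $B$. Hence the probabilities of all the events $\{A(I)<A(J)\}$ and $\{B(I)<B(J)\}$ agree within $2\varepsilon$.

Enlarging or shrinking one interval gives a nested event, which therefore differs by probability at most $2\varepsilon$. Four such moves lead from any pair $I<J$ to $([1,2],[m-1,m])$. So, outside probability $O(\varepsilon)$, either $A(I)<A(J)$ for all $I<J$, or $A(I)\ge A(J)$ for all $I<J$. In the first case, we call $A$ *expanding*.

The second case implies $A([1,3])>A([m-1,m])$. Reversing the time axis if necessary, we may thus assume that $A$ is expanding with probability at least $1/3$. The probability that $B$ is expanding is the same up to $O(\varepsilon)$.

Divide the indices into blocks $J_l=[4l+1,4l+4]$ for $0\le l<M^2$. Each block contains two disjoint index intervals. An expanding tuple therefore satisfies
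$$A(J_{l'})>2A(J_l)\qquad(l<l').\tag{10}$$
Mark the blocks $J_M,J_{2M},\dots,J_{m_rM}$. Set $A_i^*=\lfloor\log_2A(J_{iM})\rfloor$, and define $B^*$ likewise.

Given a shuffle $S^*$ for $m_r$ steps, prescribe the following interleaving.

1. The first four entries of both tuples are arranged as in (9).
2. The spans of the $2m_r$ marked blocks follow, disjointly and in the order $S^*$.
3. Each marked span contains an unmarked block of the other tuple.

There are $m_r$ unmarked blocks available before, between and after the marked ones, so this is possible. By the first property, the events that $A$ and $B$ are expanding coincide up to probability $O(\varepsilon)$. If both hold, (10) and the other two properties show that $A^*$ and $B^*$ interleave as $S^*$.

Condition each tuple on being expanding. The resulting laws of $A^*$ and $B^*$ are $O(\varepsilon)$-mixable, since marginals can be corrected at a cost equal to their total variation error. Their entries range over at most $1+\log_2N$ integers. The induction hypothesis completes the proof. ∎

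### B. The Recursion

Put $m=m_r$, and list all shuffles as $S_1,\dots,S_n$. Split the coordinates $1,\dots,d$ into consecutive blocks $Z_0,\dots,Z_{n+1}$. The first and last blocks have size $m$. The others have size $2m+1$, and hence $2m$ gaps.

For each $\alpha<\beta$, fix an interleaving of $Z_\alpha$ with $Z_\beta$. For $(Z_0,Z_l)$ with $1\le l\le n$, place the elements of $Z_0$ in the gaps of $Z_l$ numbered by $S_l$. For $(Z_l,Z_{n+1})$, place the elements of $Z_{n+1}$ in the gaps numbered by $S_l^{\mathsf c}$. The other choices are arbitrary.

For $j\in Z_\alpha$ and $i\in Z_\beta$, set
$$p_{ji}=\frac12+\frac{2(\beta-\alpha)-1+\mathbb I\{j\text{ precedes }i\text{ in this interleaving}\}}{4n+4},$$
and $p_{ij}=1-p_{ji}$. Within a block, set $p_{ji}=\frac12$. This is an order matrix. Denote its rows by $p_j$, and define
$$[\Phi_c(x)]_j=c\,\mathbb I\{x\not\le p_j\},\qquad 0\le c\le2,\quad\bar y=2\cdot\mathbf 1.$$
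At $c=1$, the vectors $x^j=p_j$ and $y^j=(\mathbb I\{i>j\})_i$ satisfy (7). Thus $c_{\rm opt}\ge1$.

### C. Near-Optimal Couplings Give Mixable Tuples

Suppose that a coupling decodes at $c$. Its DE takes finitely many values and thus reaches zero. Let $\tau_v(j)$ be the first iteration with $x_v^{(\ell)}\le p_j$. It is nondecreasing in $j$.

Give the pair $(v,u)$ mass $\omega_vK_{vu}$, and let $\mathcal E_{ji}=\{\tau_u(i)\ge\tau_v(j)\}$. Coordinate $i$ of (1) at time $\tau_v(j)$ gives
$$\hat p_v(j,i):=\sum_uK_{vu}\,\mathbb I\{\mathcal E_{ji}\}\le p_{ji}/c.$$
By symmetry, $\sum_v\omega_v(\hat p_v(j,i)+\hat p_v(i,j))$ equals $1-\Delta$ plus the mass of the tie $\tau_u(i)=\tau_v(j)$. This sum is at most $1/c$, which proves $c_{\rm opt}=1$. For $c=1-\varepsilon$ and $\Delta\le\varepsilon$, it also follows that ties have mass $O(\varepsilon)$ and that
$$\sum_v\omega_v\,|\hat p_v(j,i)-p_{ji}|=O(\varepsilon).\tag{11}$$

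Let $(Z_\alpha,Z_\beta)$ be $(Z_0,Z_l)$ or $(Z_l,Z_{n+1})$. Among the events $\mathcal E_{ji}$ with $j\in Z_\alpha$ and $i\in Z_\beta$, there is a largest one, $\mathcal E^+$, and a smallest one, $\mathcal E^-$. On this block, $p$ takes two values, which belong to $\mathcal E^+$ and $\mathcal E^-$. By (11), each $\mathcal E_{ji}$ agrees up to mass $O(\varepsilon)$ with the one that has the same value.

Hence, on $\mathcal E^+\setminus\mathcal E^-$ and outside mass $O(\varepsilon)$, the tuples $\tau_v|_{Z_\alpha}$ and $\tau_u|_{Z_\beta}$ interleave as prescribed, without ties between them. Given $v$, this event has mass $1/(4n+4)$, up to an average error $O(\varepsilon)$. The same holds given $u$, by (11) with $i$ and $j$ exchanged. Conditioning on the event and correcting the marginals yields a pair $(v,u)$ with both marginals $\omega$, which has the prescribed interleaving with probability $1-O(\varepsilon)$.

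Glue the pairs for $(Z_0,Z_l)$ and $(Z_l,Z_{n+1})$ along the position that supplies $Z_l$. We obtain $v$ and $v'$, both with law $\omega$, such that $\tau_v|_{Z_0}$ and $\tau_{v'}|_{Z_{n+1}}$ interleave strictly as $S_l$ with probability $1-O(\varepsilon)$. The laws of these two tuples do not depend on $l$. Conditioned on being strictly increasing, they are $O(\varepsilon)$-mixable.

Replace all times by their ranks. Lemma 1 shows that there are at least $\operatorname{tow}_r(1/(C\varepsilon))$ distinct times. Each position contributes at most $d$ of them. Enlarging $C$ proves the theorem. ∎

## Appendix D: Proof of Theorem 4

Write $\Phi_a$ for (4), and put $\psi(\lambda)=\mathbb P(D\ge t)$. We assume $b\le1/6$ and $(1+b)^t\le9/8$. Directly from the definitions,
$$a\psi(\lambda)\le\Phi_a^{\rm e}\le(a+1)\psi(\lambda+\mu),\qquad\psi(\sigma\lambda)\le\sigma^t\psi(\lambda)\quad(\sigma\ge1).\tag{12}$$

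### A. A Standing Wave

Let $\Psi_a=\Phi_a$ for $a\ge1$, and $\Psi_a=(a\Phi_1^{\rm e},\Phi^?)$ for $0\le a<1$. Fix a small $s>0$ and $R>0$. For a nondecreasing profile $x=(\lambda,\mu)$ on $\mathbb R$ with $\lambda(0)=s$, consider the map
$$x\mapsto k*y,\qquad y(z)=\mathbb I\{z\ge-R\}\,\Psi_a(x(z)).$$
Here $a$ is the unique value that preserves $\lambda(0)=s$. It depends continuously on $x$ and is at most $2s/\psi(s)$. The images are nondecreasing, uniformly bounded and uniformly Lipschitz. The Schauder–Tychonoff theorem, applied with locally uniform convergence, gives a fixed point.

Let $\lambda^+=\lambda(\infty)$, and let $\Omega$ be the distribution function of $k$. Since $\Omega(z)+\Omega(-z)=1$, we have $\int\lambda\,dy^{\rm e}=(\lambda^+)^2/2$. Integration by parts gives
$$\int y^{\rm e}\,d\lambda=\tfrac12(\lambda^+)^2.\tag{13}$$

If $a\ge9$, then $\Phi^?\le b\,\Phi^{\rm e}$ and hence $\mu\le b\lambda$. Equations (12) and (13) yield $\int_0^{\lambda^+}\psi\ge0.4\,\lambda^+\psi(\lambda^+)$. As $\lambda\to0$, the ratio $\int_0^\lambda\psi/(\lambda\psi(\lambda))$ tends to $1/(t+1)\le1/3$. So $\lambda^+>\lambda_1$ for some $\lambda_1=\lambda_1(t)>0$. For $s<\lambda_1$, the point where $\lambda=\lambda_1$ gives $\lambda_1\ge a\psi(\lambda_1)/2$. In all cases,
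$$a\le\bar a:=\max\big(9,\,2\lambda_1/\psi(\lambda_1)\big).$$
We take $a_{\max}>\bar a$.

Every fixed point of $\Psi_a$ has $\mu\le\lambda$ by (5). By (12), we can choose $s=s(t)$ so that no nonzero fixed point with $a\le\bar a$ has $\lambda\le s$. Letting $R\to\infty$ along a subsequence gives $a_k\le\bar a$ and a nondecreasing solution of
$$x=k*y,\qquad y=\Psi_{a_k}(x),\qquad x(-\infty)=0,\qquad x(\infty)=x^+.$$
It has $\lambda^+\ge s$ and again satisfies (13).

### B. The Upper Fixed Point

We claim that the following hold for all $b<b_0$ and all windows:

- $a_k>1$, so that $\Psi_{a_k}=\Phi_{a_k}$;
- the Jacobian $\Phi_{a_k}'(x^+)$ has spectral radius less than one;
- uncoupled DE converges to $x^+$ from every point of $X$ with $\lambda\ge a_k$.

Otherwise, take counterexamples with $b\to0$, $a_k\to a_0$ and $\lambda^+\to\lambda_0\ge s$. Put $F_a=a\psi+g_2/(t-1)!$. Since $F_1'\le\mathbb P(D\in\{t-1,t\})<1$, a positive fixed point requires $a_0>1$. Then $F=F_{a_0}$ satisfies $F(\lambda_0)=\lambda_0$, and (13) gives $\int_0^{\lambda_0}(F(\lambda)-\lambda)\,d\lambda=0$.

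The coefficients of $\lambda^j/j!$ in $e^\lambda(F(\lambda)-\lambda)$ are negative for $1\le j<t$ and nonincreasing for $j\ge t$. By Descartes' rule for power series, there are at most two positive zeros, counted with multiplicity. Since $F(\lambda)<\lambda$ near $0$, the vanishing integral forces a zero $\lambda_*<\lambda_0$. Both zeros are therefore simple, and $F'(\lambda_*)>1>F'(\lambda_0)$.

Moreover, $a_0>\lambda_*$. If not, then at $\lambda_*$ we would have $g_2/(t-1)!\ge a_0(1-\psi)\ge a_0\psi'$. This would give $F'\le(g_2+g_2')/(t-1)!=g_1/(t-1)!<1$.

Thus, for $b=0$, the fixed point $(\lambda_0,0)$ is linearly stable. It uniformly attracts $\{x\in X:\lambda\ge(a_0+\lambda_*)/2\}$. These properties persist under small $C^1$ perturbations, which contradicts the choice of the counterexamples.

### C. Failure of the Chain

Let $a>a_k$, and let $h$ be small. By (2), $\Phi_a((x-3h\mathbf 1)_+)\ge y-h\mathbf 1$. Define the nonzero, compactly supported profile
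$$\underline y(z)=\big(y(R-|z|)-h\mathbf 1\big)_+.$$
We have $y(R-|z|)\ge y(R-z)+y(R+z)-x^+$. The scaled $\kappa_w$-averages of $y$ converge uniformly to $x$. Hence, for large $R$ and $w$, the scaled $\kappa_w$-average of $\underline y$ at $z$ is at least $(x(R-|z|)-3h\mathbf 1)_+$. Once DE lies above $\underline y$, sampled at the multiples of $1/w$, it therefore stays above it.

In the middle of a long chain, DE agrees with uncoupled DE for any prescribed number of iterations. Started from $(a,b)$, uncoupled DE eventually exceeds $x^+-h\mathbf 1$, by part B and monotonicity. This proves (a).

### D. An Improving Direction

From now on, $\Phi=\Phi_{a_k}$. We first note that a bounded solution of $\zeta=k*G(\zeta)$, with $G$ entire, is real analytic (compare [16]). Indeed,
$$\|\zeta^{(n+1)}\|_\infty\le\operatorname{Var}(k)\,\|(G\circ\zeta)^{(n)}\|_\infty,$$
where $\operatorname{Var}(k)$ is the total variation. Cauchy's estimates and the chain rule then show inductively that $\|\zeta^{(n)}\|_\infty\le Z^{(n)}(0)$ for $n\ge1$. Here $Z$ is the analytic solution of $Z'=C/(1-CZ)$ with $Z(0)=0$, for a large constant $C$.

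In particular, $x$ is analytic. Its coordinates are nondecreasing with positive limits, so they are positive everywhere. Since $\mu\le\lambda$, we have $\Phi^?/\Phi^{\rm e}=O(\lambda)$ as $z\to-\infty$. The compact support of $k$ then gives $\mu/\lambda\to0$. It also follows that the two coordinates of $y'$ are linearly independent functions.

Choose an open interval $J\subset(0,\infty)$ on which $k$ is bounded away from zero. Let $\xi\in C([-\infty,\infty];\mathbb R^2)$. Let $B(u,v)=-B(v,u)$ be smooth, with compact support in $\{|u-v|\in J\}$. Set
$$\Lambda(u)=\xi(u)-\big(k*(\Phi'(x)\xi)\big)(u)-\int B(u,v)\,y'(v)\,dv.$$
We claim that $\Lambda\ge\mathbf 1$ for some $\xi$ and $B$.

Otherwise, the linear space of these functions misses the open positive cone. By the Hahn–Banach theorem, a nonzero pair $\varphi$ of finite nonnegative measures on $[-\infty,\infty]$ annihilates it.

Varying $\xi$ shows that an atom of $\varphi$ at $\pm\infty$ is a fixed vector of $\Phi'(x(\pm\infty))^{\mathsf T}$. Both matrices have spectral radius less than one, so there are no such atoms. On $\mathbb R$, the same variation shows that $\varphi$ has the density
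$$\varphi=\Phi'(x)^{\mathsf T}(k*\varphi).\tag{14}$$
Applying the observation above to $\zeta=(x,k*\varphi)$ shows that $\varphi$ is analytic.

Varying $B$ gives $\varphi(u)\cdot y'(v)=\varphi(v)\cdot y'(u)$ for $|u-v|\in J$. By analyticity, this holds for all $u$ and $v$. The vectors $y'(v)$ span $\mathbb R^2$, so $\varphi=My'$ for a constant symmetric matrix $M\ne0$.

Now (14) reads $(M\Phi'-\Phi'^{\mathsf T}M)x'=0$. An antisymmetric $2\times2$ matrix with a nontrivial kernel is zero, and $x'$ has only isolated zeros. Along the wave, we therefore have
$$M_{11}\,\partial_\mu\Phi^{\rm e}+M_{12}\,\partial_\mu\Phi^?=M_{12}\,\partial_\lambda\Phi^{\rm e}+M_{22}\,\partial_\lambda\Phi^?.$$
As $z\to-\infty$, equations (4) and (5) and the relation $\mu=o(\lambda)$ give
$$\partial_\lambda\Phi^{\rm e}\asymp\lambda^{t-1},\qquad\partial_\lambda\Phi^?\asymp\lambda^t,\qquad\partial_\mu\Phi^?=O(\lambda^t),\qquad0<\partial_\mu\Phi^{\rm e}=o(\lambda^t).$$
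Comparing orders yields $M_{12}=0$, then $M_{22}=0$, and then $M_{11}=0$. This contradiction proves the claim.

### E. Construction of the Plan

For small $\varepsilon>0$, put
$$\tilde x=x+\varepsilon\xi,\qquad\pi(u,v)=\Omega(u-v)+\varepsilon B(u,v).$$
Then $\pi(u,v)+\pi(v,u)=1$, and $-\partial_v\pi(u,v)$ is a probability density in $v$. Evaluating $\Lambda\ge\mathbf 1$ at $\pm\infty$ gives $\xi(\pm\infty)\ge\mathbf 1$, because both Jacobians are nonnegative with spectral radius less than one. Since $x$ is positive, $\tilde x$ takes values in $X$ for small $\varepsilon$. Uniformly in $u$,
$$\int\Phi(\tilde x(v))\,(-\partial_v\pi(u,v))\,dv=\tilde x(u)-\varepsilon\Lambda(u)+O(\varepsilon^2)\le\tilde x(u)-\tfrac\varepsilon2\mathbf 1.$$

Choose a sufficiently long and fine grid $z_1>\dots>z_m$. Set
$$p_{ji}=\pi(z_j,z_i),\qquad x^j=\tilde x(z_j),\qquad y^j=\Phi(x^j),\qquad y^0=\Phi(\tilde x(\infty))+\tfrac\varepsilon8\mathbf 1.$$
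The left side of (7) is within $\varepsilon/4$ of the above integral at $u=z_j$. Thus (7) holds strictly.

The vector $y^0$ strictly exceeds $x^+$, so it strictly dominates an uncoupled iterate of $\bar y$ by part B. The vector $x^m$ is $O(\varepsilon)$, so it is attracted to zero. All these conditions persist when $a$ is raised slightly above $a_k$. Theorem 1(a) now proves (b). ∎
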